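# Annealed noisy gradient descent samples the posterior when the Bayes estimator is Lipschitz, and learns extensive-width quadratic networks optimally

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a gradient method, started from the prior, samples a high-dimensional posterior that is not log-concave. Maillard et al. (2024) computed the Bayes-optimal error for learning an extensive-width quadratic network from quadratically many samples. They also observed numerically that gradient descent behaves like a posterior sampler: one run has twice the optimal error, and the average of many runs is optimal. We prove that noisy gradient descent with annealed label noise and a spectral penalty has these two properties, to any accuracy, at every width ratio, sample ratio and noise level. The number of steps does not depend on the dimension. This follows from a general theorem on linear models with a smooth concentrated prior and an arbitrary bounded design. If the posterior mean, given any amount of Gaussian side information, is close to *some* Lipschitz function of the data, then annealed Langevin dynamics samples the posterior in normalized Wasserstein distance in dimension-free time. The algorithm never uses that function. For Gaussian designs we verify the condition whenever state evolution has a unique stable fixed point throughout.

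## 1 Introduction

The smallest achievable error is now known exactly for many high-dimensional learning problems. The algorithms proved to attain it are nearly always forms of approximate message passing (AMP), whose correction terms are tuned to the law of the data. In practice one follows the gradient of a loss, possibly with noise. Whether such local dynamics can match message passing is an old question in the statistical physics of inference (Decelle et al., 2011). The predicted answer is not always positive, since Langevin dynamics can be trapped where AMP succeeds (Antenucci et al., 2019; Sarao Mannelli et al., 2020).

Maillard et al. (2024) found a striking instance of this question. They studied a teacher with quadratic activation, width $m=\kappa d$ and $n=\alpha d^2$ samples. They derived its Bayes-optimal error, and proposed an AMP algorithm, GAMP-RIE, for which they found no computational gap. In their noiseless experiments, gradient descent had twice the optimal error and its average over initializations was optimal. They conjectured that it samples the posterior, although the problem is not convex for $\kappa<1$.

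Standard sampling theory does not explain such behavior. It relies on log-concavity or on a functional inequality for arbitrary initializations, and a single metastable state destroys the latter.

**Our contributions --** We give a general mechanism that makes an annealed gradient method a posterior sampler, and show that it applies to this model.

- If the Bayes estimator is asymptotically Lipschitz, annealed Langevin dynamics samples the posterior in a number of steps independent of the dimension (Theorem 1). The design need not be random, and the prior need not be a product or log-concave.
- For Gaussian designs, the Lipschitz property follows from uniqueness and stability of the state evolution fixed point (Theorem 2). Thus, in the absence of phase transitions, annealing does as well as AMP.
- For the quadratic network with its actual inputs, the average of $R$ runs has error $(1+1/R)\,\mathrm{MMSE}$, to any accuracy, for all $\alpha,\kappa$ and all noise levels (Theorem 3). Without noise, the error is arbitrarily small as soon as $\alpha$ reaches the perfect recovery threshold.

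Our dynamics is noisy and annealed, and it acts on the Gram matrix of the weights. The original conjecture, about deterministic descent on the weights themselves, remains open.

**Further related works --** Xu et al. (2025) proved the Bayes-optimal formula of Maillard et al. Nguyen, Lu and Sen (2026) proved universality of AMP for the rank-one measurements of this model. Martin, Biroli and Bach (2026) describe its gradient dynamics by dynamical mean-field theory.

Diffusion-based samplers use a Lipschitz approximation of the posterior mean, which they compute by AMP (El Alaoui, Montanari and Sellke, 2022; Montanari and Wu, 2023; Cui, Yu and Liu, 2024). We need only its existence.

The closest results on Markov chains concern simulated annealing for spin glasses (Huang et al., 2024; Hou, Liu and Yu, 2026). They use weak Poincaré inequalities and reach much higher accuracy than we do, in polynomial time. In Huang et al. the main input is an operator-norm bound on the covariance of tilted measures, whereas our hypothesis concerns only the leading order of the posterior mean. Liu et al. (2024) and Rajaraman and Wu (2025) analyze Markov chains for spiked matrix estimation.

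Our noise schedule is essentially that of Xun, Gupta and Price (2025), who assume global or local log-concavity. Some hypothesis is needed, as posterior sampling in linear models is cryptographically hard in general (Gupta et al., 2024).

## 2 Setting

**The quadratic network --** Let $x_i,w^\star_k\in\mathbb R^d$ and $z_{i,k}\in\mathbb R$ be independent standard Gaussians, and let

$$y_i=\frac1m\sum_{k=1}^m\Big(\frac{\langle w_k^\star,x_i\rangle}{\sqrt d}+\sqrt\Delta\,z_{i,k}\Big)^2,\qquad \frac n{d^2}\to\alpha,\quad \frac md\to\kappa .$$

Set $S^\star=\frac1m\sum_k w_k^\star w_k^{\star\top}$, $Z_i=(x_ix_i^\top-I_d)/\sqrt d$ and $\tilde\Delta=2\Delta(2+\Delta)/\kappa$. The rescaled label $\tilde y_i=\sqrt d\,(y_i-1-\Delta)$ is asymptotically $\mathrm{Tr}[Z_iS^\star]$ plus Gaussian noise of variance $\tilde\Delta$.

A symmetric matrix $\hat S$ defines the predictor $1+\Delta+\mathrm{Tr}[Z\hat S]/\sqrt d$. In the normalization of Maillard et al., its test error is $\kappa\,\mathbb E\,\mathrm{tr}[(\hat S-S^\star)^2]+o(1)$, where $\mathrm{tr}=\frac1d\mathrm{Tr}$.

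Let $\rho^0_\sigma$ be the density of the free convolution of the Marchenko–Pastur law with a semicircle of variance $\sigma$. Their formula reads

$$\mathrm{MMSE}=\kappa\,\mathrm{mmse}_0(\hat q),\qquad \hat q\,\big(\tfrac12\tilde\Delta+\mathrm{mmse}_0(\hat q)\big)=2\alpha,\qquad \mathrm{mmse}_0(q)=\frac1q-\frac{4\pi^2}{3q^2}\int(\rho^0_{1/q})^3. \tag{1}$$

When there is no solution $\hat q$, one sets $\mathrm{MMSE}=0$. This happens for $\Delta=0$ and $\alpha\ge\alpha_{\rm PR}$, where $\alpha_{\rm PR}=\kappa-\kappa^2/2$ for $\kappa\le1$ and $\alpha_{\rm PR}=1/2$ otherwise. Xu et al. proved that (1) is the Bayes risk for $\kappa\ne1$ when the labels carry some additive noise. Such noise only changes $\tilde\Delta$, and our results allow it.

**A general linear model --** Let $\theta^\star\in\mathbb R^N$ have prior $P_0\propto e^{-U}$. We observe $y=G\theta^\star+T^{-1/2}z\in\mathbb R^n$, with $z$ standard Gaussian. We embed this problem in the family

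$$y_t=tG\theta^\star+B_t\quad(0\le t\le T),\qquad Y_s=s\theta^\star+B'_s\quad(s\ge0),$$

where $B,B'$ are independent Brownian motions and $y_T=Ty$. The side information $Y_s$ appears only in the analysis. We write $\mu_t(\cdot\,|\,y_t)$ for the posterior given $y_t$.

**Algorithm 1 (annealed noisy gradient descent).** The parameters are a number of stages $J$, a stage duration $\tau$ and a step size $\gamma$.

1. Given $y_T$, draw $y_{jT/J}$ for $0\le j<J$ from the Brownian bridge. Let $\bar y_t$ be their piecewise linear interpolation.
2. Draw $\theta^0\sim P_0$. For $0\le l<J\tau/\gamma$, set $t_l=Tl\gamma/(J\tau)$ and

$$\theta^{l+1}=\theta^l-\gamma\big[\nabla U(\theta^l)+G^\top(t_lG\theta^l-\bar y_{t_l})\big]+\sqrt{2\gamma}\,\xi^l,\qquad \xi^l\sim\mathcal N(0,I_N).$$

3. Return the last iterate $\hat\theta$.

This is noisy gradient descent on the penalized square loss. The labels $\bar y_t/t$ contain artificial noise, which is removed as the temperature $1/t$ decreases.

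## 3 Main results

**Notations --** We write $H(\nu|\mu)$ for relative entropy, $I(\nu|\mu)=\int\|\nabla\log\frac{d\nu}{d\mu}\|^2d\nu$ for relative Fisher information, and $W_p$ for Wasserstein distances. Constants never depend on $N$.

### 3.1 A Lipschitz Bayes estimator suffices

**Assumption 1.** The function $U$ is smooth, with bounded derivatives of every order at least two. Moreover $\|\nabla^2U\|_{\rm op}\le K$, $\mathbb E\|\theta^\star\|^2\le KN$, and, uniformly in $\nu$,

$$W_2^2(\nu,P_0)\le K\,H(\nu|P_0)+o(N).$$

**Assumption 2.** We have $\|G\|_{\rm op}\le K$ and $n\le KN$. Let $s_0=1+K+TK^2$. There is $L$ such that, for each $t\in(0,T]$ and $s\in(0,s_0]$, some $L$-Lipschitz map $\hat m_{t,s}$ satisfies

$$\mathbb E\big\|\hat m_{t,s}(y_t,Y_s)-\mathbb E[\theta^\star|y_t,Y_s]\big\|^2=o(N).$$

**Theorem 1.** *Under Assumptions 1 and 2, for every $\varepsilon>0$ there are $J,\tau,\gamma$, depending only on $(\varepsilon,K,L,T)$, such that*

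$$\limsup_{N\to\infty}\frac1N\,\mathbb E\,W_2^2\big(\mathrm{Law}(\hat\theta\,|\,y),\ \mathrm{Law}(\theta^\star|\,y)\big)\le\varepsilon .$$

### 3.2 Gaussian designs

Let $G$ have i.i.d. $\mathcal N(0,1/N)$ entries, with $n/N\to\beta>0$. The next assumption involves only the denoising channel $c=q\theta^\star+\sqrt q\,z$.

**Assumption 3.** There are $L_0$ and $\varrho\in(0,1)$ with the following properties.

- (a) The MMSE of this channel, divided by $N$, converges to a continuous function $\mathrm{mmse}(q)$ on $[0,\infty)$.
- (b) For each $q$ there is a convex $\Phi_q$ whose gradient $f_q$ is $L_0$-Lipschitz and satisfies $\mathbb E\|f_q(c)-\mathbb E[\theta^\star|c]\|^2=o(N)$.
- (c) For all $t\in(0,T]$ and $s\ge0$, the equation $p\,(t^{-1}+\mathrm{mmse}(s+p))=\beta$ has a unique solution $p=p(t,s)$. With $q=s+p$, it is stable:

$$p^2\big(\mathrm{mmse}(q)-\mathrm{mmse}(q')\big)\le\varrho\beta\,(q'-q)\qquad\text{for }q\le q'\le q/\varrho .$$

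**Theorem 2.** *Under Assumptions 1 and 3, the maps of Assumption 2 exist, with $\hat m_{t,s}$ depending on $G$ and expectations including $G$. The conclusion of Theorem 1 holds, and the Bayes mean squared error per coordinate converges to $\mathrm{mmse}(p(T,0))$.*

### 3.3 The quadratic network

We identify symmetric matrices with $\mathbb R^N$, $N=d(d+1)/2$, through the norm $\|S\|^2=\frac d2\mathrm{Tr}\,S^2$. A matrix $\Xi\sim\mathrm{GOE}(d)$ is then a standard Gaussian vector.

Fix a small $\eta>0$. The learner draws a small auxiliary network

$$S_{\rm aux}=\sqrt\eta\,\Xi+\frac1d\sum_{k\le\eta d}a_k\tilde w_k\tilde w_k^\top,\qquad a_k\sim\mathrm{Unif}[0,1/\kappa],\quad \tilde w_k\sim\mathcal N(0,I_d).$$

It then runs Algorithm 1 with

$$(GS)_i=\frac{\mathrm{Tr}[Z_iS]}{\sqrt2},\qquad y=\frac{\tilde y}{\sqrt2}+GS_{\rm aux}+\mathcal N(0,\eta I_n),\qquad T=\frac1{\tilde\Delta/2+\eta},\qquad \nabla U(S)=\mathcal V'(S).$$

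The scalar potential $\mathcal V$ and the initialization are given in Appendix C, and depend only on $\kappa$ and $\eta$. Different runs share $y$ and are otherwise independent.

**Theorem 3.** *Let $\alpha,\kappa,\varepsilon>0$ and $\Delta\ge0$. There are $\eta,J,\tau,\gamma$, independent of $d$, such that for every $R\ge1$ the average $\bar S_R$ of $R$ runs satisfies*

$$\limsup_{d\to\infty}\Big|\kappa\,\mathbb E\,\mathrm{tr}\big[(\bar S_R-S^\star)^2\big]-\Big(1+\frac1R\Big)\mathrm{MMSE}\Big|\le\varepsilon .$$

## 4 Derivation of the main results

The classical facts (F1)–(F8) used below are stated in Appendix A. In Steps 1 and 2, $C$ depends only on $K,L,T$, and $C_\tau$ may also depend on $\tau$.

### Step 1: Nearly stationary laws are close to the posterior

Let $P_t$ be the law of $(\theta^\star,y_t)$.

**Proposition 4.** *Fix $t\in(0,T]$. Let $(y,\nu)$ be any random pair in which $y$ is distributed as $y_t$ and $\nu$ is a probability measure. Given the pair, draw $\theta\sim\nu$. Then, uniformly over such pairs,*

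$$\mathbb E\,W_2^2\big(\nu,\mu_t(\cdot|y)\big)\le C\mathcal D,\qquad \mathcal D:=\mathbb E\,I\big(\nu\,|\,\mu_t(\cdot|y)\big)+H\big(\mathrm{Law}(\theta,y)\,|\,P_t\big)+o(N).$$

Two features matter. The bound is linear in the entropy, and the entropy is that of the *average* of $\nu$, not of $\nu$ itself.

*Proof.* We use a discrete stochastic localization (Eldan, 2013). Choose an integer $k_0$ with $\lambda=s_0/k_0\le1/(2L)$. Let $Y^0=0$ and $Y^{k+1}=Y^k+\lambda\theta+\sqrt\lambda z_k$, with fresh Gaussians $z_k$. Let $\nu_k$ be the law of $\theta$ given $(y,\nu,Y^1,\dots,Y^k)$.

The *planted* pair $\nu=\mu_t(\cdot|y)$ has $\mathcal D=o(N)$. For any pair, the transport inequality for $P_t$ (Appendix A) gives

$$W_2^2\big(\mathrm{Law}(y,Y^k),\ \mathrm{Law}(y_t,Y_{k\lambda})\big)\le C\mathcal D. \tag{2}$$

By backward induction we construct probability kernels $\Lambda_k(y,Y)$. They do not depend on the pair, are $C$-Lipschitz for $W_2$, and satisfy

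$$\mathbb E\,W_2^2\big(\nu_k,\Lambda_k(y,Y^k)\big)\le C\mathcal D. \tag{3}$$

*Base case.* Take for $\Lambda_{k_0}$ the posterior given $y_t=y$ and $Y_{s_0}=Y$. It is 1-strongly log-concave by the choice of $s_0$, and hence Lipschitz in $(y,Y)$. The measures $\nu_{k_0}$ and $\Lambda_{k_0}(y,Y^{k_0})$ come from $\nu$ and $\mu_t$ by the same tilt. Their expected relative Fisher information is therefore $\mathbb E I(\nu|\mu_t)$, and (F1) gives (3).

*Induction step.* Assume (3) at level $k+1$, and write $\hat m=\hat m_{t,(k+1)\lambda}$. Applied to the planted pair, (3) shows that the mean of $\Lambda_{k+1}$ and $\hat m$ agree on planted data, up to mean square $o(N)$. Both are Lipschitz, so by (2) they agree at $(y,Y^{k+1})$ up to $C\mathcal D$. Using (3) again,

$$\mathbb E\,\|\mathrm{mean}(\nu_{k+1})-\hat m(y,Y^{k+1})\|^2\le C\mathcal D. \tag{4}$$

Let $p$ be the density of $Y^{k+1}$ given $(y,\nu,Y^1,\dots,Y^k)$. Differentiating the Gaussian convolution gives

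$$\nabla\log p(Y^{k+1})=\mathrm{mean}(\nu_{k+1})-(Y^{k+1}-Y^k)/\lambda .$$

Compare this with the vector field $b(\xi)=\hat m(y,\xi)-(\xi-Y)/\lambda$ at $Y=Y^k$, which satisfies

$$\langle b(\xi)-b(\xi'),\xi-\xi'\rangle\le-L\|\xi-\xi'\|^2 .$$

The diffusion $d\xi=b\,dr+\sqrt2\,dB$ is thus contracting. It has a unique invariant law $\Pi(y,Y)$, which is Lipschitz in $(y,Y)$ by synchronous coupling.

Couple this diffusion synchronously with the stationary diffusion of drift $\nabla\log p$. Their mean squared distance $\ell$ obeys $\ell'\le-L\ell+L^{-1}\|\nabla\log p-b\|^2_{L^2(p)}$. By (4), it follows that $\mathbb E\,W_2^2(p,\Pi(y,Y^k))\le C\mathcal D$.

Define $\Lambda_k(y,Y)=\int\Pi(y,Y;d\xi)\,\Lambda_{k+1}(y,\xi)$, which is again Lipschitz. Since $\nu_k$ is the $p$-mixture of the measures $\nu_{k+1}$, we obtain (3) at level $k$.

Finally, apply (3) at $k=0$ to both the given pair and the planted pair. ∎

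### Step 2: Entropy production is quadratic in the error of the mean

We prove Theorem 1 by the relative entropy method of Yau (1991). We start with the continuous-time version of Algorithm 1. Its drift is smooth with bounded derivatives, which justifies the differentiations below.

Let $\delta=T/J$ and $\mathcal F_j=\sigma(y_{i\delta}:i\le j)$, and set $m_j=\mathbb E[\theta^\star|\mathcal F_j]$. Let $H_j$ be the expected entropy, relative to $\mu_{j\delta}$, of the law of the state at the start of stage $j$ given $\mathcal F_j$. Then $H_0=0$. We assume inductively that $H_j\le N$.

Parametrize stage $j$ by $u\in[0,1]$, and set

$$F(\theta)=G(\theta-m_j),\qquad F_u=F(\theta_u),\qquad \omega=y_{(j+1)\delta}-y_{j\delta}-\delta Gm_j .$$

At time $u$, the process is the Langevin diffusion, run at speed $\tau$, for the measure

$$\mu^u\propto\exp\big(u\langle\omega,F\rangle-\tfrac12u\delta\|F\|^2\big)\,\mu_{j\delta}.$$

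Let $\nu^u$ be its law given $\mathcal F_{j+1}$. Write $I_u=\mathbb E\,I(\nu^u|\mu^u)$ and $\bar I=\int_0^1I_u\,du$.

**A priori bounds --** Let $\tilde\theta$ be the diffusion for the frozen measure $\mu_{j\delta}$, with the same start and the same noise. Its relative entropy never exceeds $H_j$, so $\mathbb E\|\tilde\theta_u\|^2\le CN$ by Assumption 1. Since $\mathbb E\|\omega\|^2\le C\delta N$, Gronwall's lemma gives

$$\mathbb E\|\theta_u-\tilde\theta_u\|^2\le C_\tau\delta N. \tag{5}$$

We take $\delta$ so small that $C_\tau\delta\le1$. Then $\mathbb E\|F_u\|^2\le CN$.

**Entropy balance --** Let $\mathcal Z(\omega)=\int e^{\langle\omega,F\rangle-\delta\|F\|^2/2}d\mu_{j\delta}$. Differentiating $H(\nu^u|\mu^u)$ in $u$ gives

$$H_{j+1}-H_j+\tau\bar I=\int_0^1\mathbb E\Big[\frac\delta2\|F_u\|^2-\langle\omega,F_u\rangle\Big]du+\mathbb E\log\mathcal Z(\omega). \tag{6}$$

Given $\mathcal F_j$, the density of $\omega$ relative to $\mathcal N(0,\delta I_n)$ is $\mathcal Z$. Moreover $\nabla\log\mathcal Z=D_j:=G(m_{j+1}-m_j)$. The Gaussian log-Sobolev inequality gives $\mathbb E\log\mathcal Z\le\frac\delta2\mathbb E\|D_j\|^2$.

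Fix $u$. For $v\le u$, let $g_v(\theta)=\mathbb E[F_u\,|\,\theta_v=\theta,\mathcal F_{j+1}]$, and define the response and correlation functions

$$\mathcal R(u,v)=\mathbb E\,\mathrm{Tr}\big[\nabla g_v(\theta_v)G^\top\big],\qquad \mathcal C(u,v)=\mathbb E\langle F_u,F_v\rangle .$$

The drift at time $v$ depends on $\omega$ through the term $\tau vG^\top\omega$. Integration by parts in $\omega$ therefore gives

$$\mathbb E\langle\omega,F_u\rangle=\delta\int_0^uv\,\tau\mathcal R(u,v)\,dv+\delta\,\mathbb E\langle D_j,F_u\rangle. \tag{7}$$

**Fluctuation and dissipation --** Let $\mathcal L_v$ be the Langevin generator of $\mu^v$. By the backward and forward equations, and then an integration by parts,

$$\partial_v\mathcal C=\tau\,\mathbb E\!\int\big(\langle g_v,\mathcal L_vF\rangle+2\,\mathrm{Tr}[\nabla g_vG^\top]\big)d\nu^v=\tau\mathcal R-\tau\,\mathbb E\!\int\Big\langle G^\top g_v,\nabla\log\frac{d\nu^v}{d\mu^v}\Big\rangle d\nu^v .$$

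Thus $|\partial_v\mathcal C-\tau\mathcal R|\le C\tau\sqrt{NI_v}$. This is the bound of Cugliandolo, Dean and Kurchan (1997) on violations of the fluctuation–dissipation relation. In the same way, $|\frac d{du}\mathcal C(u,u)|\le C\tau\sqrt{NI_u}$.

Insert these bounds in (6) and (7), using $\int_0^uv\,\partial_v\mathcal C\,dv=u\,\mathcal C(u,u)-\int_0^u\mathcal C(u,v)\,dv$. The terms in $\mathcal C$ add up to

$$\delta\int_0^1\Big(\frac12-u\Big)\mathcal C(u,u)\,du+\frac\delta2\,\mathbb E\Big\|\int_0^1F_u\,du\Big\|^2 .$$

Since $\int_0^1(\frac12-u)du=0$, the first term is at most $C\delta\tau\sqrt{N\bar I}$. So is the error made in replacing $\tau\mathcal R$ by $\partial_v\mathcal C$. Their sum is at most $\tau\bar I+C\tau\delta^2N$. We obtain

$$H_{j+1}\le H_j+\frac\delta2\,\mathbb E\Big\|\int_0^1F_u\,du\Big\|^2+C\tau\delta^2N+b_j,\qquad b_j=C\delta\sqrt{N\,\mathbb E\|D_j\|^2}. \tag{8}$$

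The $D_j$ are martingale increments, so $\sum_j\mathbb E\|D_j\|^2\le CN$ and $\sum_jb_j\le C\sqrt\delta N$.

**The time average --** For $j=0$ we bound the expectation in (8) by $CN$. For $j\ge1$, (5) lets us replace $\theta$ by $\tilde\theta$. We now index $\tilde\theta$ by real time, and call its semigroup $(Q_a)$.

Let $1\le a\le\sqrt\tau$. In the average over $r\in[0,\tau]$, replace $\tilde\theta_r$ by $\tilde\theta_{r+a}$, and then by its conditional mean given the past at time $r$. This costs $CN/\sqrt\tau$ in mean square, because the errors of the second replacement are uncorrelated at lags larger than $a$.

That conditional mean is the mean of $\nu=Q_a(\tilde\theta_r,\cdot)$, to which we apply Proposition 4. The entropy term is that of $(\tilde\theta_{r+a},y_{j\delta})$, which is at most $H_j$. By (F2), the integral of the Fisher term over $a\ge1$ is at most $CN$. Averaging over $a$ yields

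$$\mathbb E\Big\|\int_0^1F_u\,du\Big\|^2\le CH_j+N\big(C\tau^{-1/2}+C_\tau\delta+o(1)\big).$$

**End of the proof of Theorem 1 --** With (8), the discrete Gronwall lemma gives

$$H_j\le CN\big(\tau^{-1/2}+C_\tau\delta+\sqrt\delta+o(1)\big)\qquad(j\le J).$$

Choose $\tau$ large and then $\delta$ small. This closes the induction and makes $H_J/N$ as small as we wish.

Let $\nu$ be the final law given $\mathcal F_J$, and let $(Q_a)$ be the semigroup of $\mu_T$. By (F2), both $W_2^2(\nu,\nu Q_a)$ for $a\le1$ and $\int_0^1I(\nu Q_a|\mu_T)\,da$ are at most $H(\nu|\mu_T)$. Proposition 4 applied to $\nu Q_a$ then gives $\mathbb E\,W_2^2(\nu,\mu_T)\le CH_J+o(N)$. By convexity, the same holds when we condition on $y$ alone.

Finally, the drift is Lipschitz and the time horizon is fixed. The Euler scheme therefore has mean squared error at most $C_{J,\tau}\gamma N$. ∎

### Step 3: The Bayes estimator for Gaussian designs

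Theorem 2 is proved in Appendix B. A fixed number of AMP iterations gives a Lipschitz estimator, but the obvious bound on its constant grows with the accuracy. We obtain a uniform constant from a quadratic growth inequality around the AMP iterate. Applying a Gaussian comparison inequality after conditioning on AMP is an idea of Celentano (2024); see also Celentano et al. (2023).

### Step 4: From the network to a regular prior

The next two statements are proved in Appendices C and D.

**Proposition 5.** *For each $\eta>0$, the prior $P_0\propto\exp(-\frac d2\mathrm{Tr}\,\mathcal V(S))$ satisfies Assumptions 1 and 3 for all $\beta$ and $T$. The laws of $S^\star+S_{\rm aux}$ and of the initialization are within $o(\sqrt N)$ of $P_0$ in $W_2$. For $\beta=2\alpha$ and $T=1/(\tilde\Delta/2+\eta)$, we have $\kappa\,\mathrm{mmse}(p(T,0))\to\mathrm{MMSE}$ as $\eta\to0$.*

**Proposition 6.** *Fix the parameters of Algorithm 1. Take a teacher $\theta^\star\sim P_0$ and Gaussian label noise. For two runs $a,b$, equal or not, $\mathbb E\langle\hat\theta^a-\theta^\star,\hat\theta^b-\theta^\star\rangle$ changes by $o(N)$ when the $Z_i$ are replaced by independent GOE matrices.*

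*Proof of Theorem 3.* Expanding the square in the definition of $y_i$ gives

$$\tilde y_i-\mathrm{Tr}[Z_iS^\star]=\sqrt d\,(\mathrm{tr}\,S^\star-1)+\frac1m\sum_k\Big(\Delta\sqrt d\,(z_{i,k}^2-1)+2\sqrt\Delta\,z_{i,k}\langle w_k^\star,x_i\rangle\Big).$$

The first term is $O(d^{-1/2})$. Given the inputs and the teacher, the second satisfies a central limit theorem with variance $\tilde\Delta+o(1)$. It can therefore be coupled, with mean squared error $o(1)$, to i.i.d. $\mathcal N(0,\tilde\Delta)$ variables independent of both.

The output is Lipschitz in the labels and the initialization. Its Lipschitz constant is polynomial in $\|G\|_{\rm op}$, which has bounded moments by (F5). By Proposition 5, we may thus assume Gaussian noise, and a teacher and initialization drawn from $P_0$.

By Proposition 6, we may then take $G$ Gaussian with $\beta=2\alpha$. Its entries have variance $2/d^2=(1+o(1))/N$, and the same Lipschitz bound makes the difference harmless.

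The average of $R$ independent exact posterior samples has $1+1/R$ times the Bayes error. By Theorem 2, the runs can be coupled to such samples with arbitrarily small normalized error. To conclude, take $\eta$ small, using $\mathbb E\,\mathrm{tr}\,S_{\rm aux}^2=O(\eta)$ and the last part of Proposition 5. ∎

## 5 Discussion of the main results

**The penalty --** As $\eta\to0$, $\mathcal V'(x)$ tends to $\kappa+(1-\kappa)/x$ inside the Marchenko–Pastur bulk. There the penalty is weight decay plus a log-determinant term, which is concave for $\kappa<1$. For $\kappa<1$, $\alpha<1/2$ and small $\eta$, the posterior followed by the algorithm is therefore not log-concave.

**The role of the added randomness --** Fresh label noise is what makes (8) quadratic in the error of the mean. A linear term would only give $H'\le C\sqrt{NH}$, which does not keep $H$ small. The auxiliary network prevents a gap from opening in the noisy spectrum. At the moment a gap opens, the optimal denoiser is not Lipschitz.

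**Sparse regression --** Consider an i.i.d. prior with density proportional to $e^{-ax^2-b(x)}$, where $b$ and its derivatives are bounded. Two-Gaussian spike-and-slab priors are examples. Assumptions 1, 3(a) and 3(b) follow from the Holley–Stroock perturbation principle. Assumption 3(c) says that state evolution has a unique, linearly stable fixed point for all $t\le T$ and $s\ge0$. Under this scalar condition, Algorithm 1 samples the posterior with a bounded number of passes over the data.

**A partial converse --** Averaged over its own randomness, Algorithm 1 is a Lipschitz function of $y$. The conclusion of Theorem 1 therefore implies that the Bayes estimator has a Lipschitz approximation at every accuracy. Assumption 2 asks in addition for a single constant, valid also at lower signal-to-noise ratios and with side information.

## 6 Conclusion and limitations

The existence of a stable Bayes estimator is enough for annealed noisy gradient descent to sample the posterior. For extensive-width quadratic networks, this gives a gradient method that follows the optimal learning curve (1) everywhere, with no Onsager correction.

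Several limitations remain.

- We do not treat the factorized dynamics on the $m\times d$ weights, nor dynamics without noise or annealing.
- For the actual network inputs we prove the error identities of a posterior sampler. The Wasserstein statement is proved for the Gaussian-equivalent design with the smoothed prior.
- The number of steps is independent of the dimension, but our bound grows very quickly with $L$ and $1/\varepsilon$.
- Assumption 2 excludes continuous phase transitions as well as discontinuous ones.

## Appendix A. Additional definitions and classical results

**(F1)** If $\mu$ is 1-strongly log-concave, then $W_2^2(\nu,\mu)\le2H(\nu|\mu)\le I(\nu|\mu)$. The first inequality passes to Lipschitz images, with the constant multiplied by the squared Lipschitz constant (Bakry, Gentil and Ledoux, 2014).

**(F2)** Let $(Q_a)$ be the Langevin semigroup of $\mu\propto e^{-E}$, where $\nabla^2E\succeq-K$. Then $\partial_aH(\nu Q_a|\mu)=-I(\nu Q_a|\mu)$ and $W_2^2(\nu,\nu Q_a)\le aH(\nu|\mu)$. Also $H(\nu Q_1|\mu)\le C_KW_2^2(\nu,\mu)$ (Bobkov, Gentil and Ledoux, 2001).

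**(F3)** In a Gaussian channel, the derivative of the mutual information in the signal-to-noise ratio is half the MMSE (Guo, Shamai and Verdú, 2005). The derivative of the MMSE is $-\mathbb E\,\mathrm{Tr}\,\mathrm{Cov}^2$, where $\mathrm{Cov}$ is the posterior covariance.

**(F4)** Let $\Gamma,g,h$ have i.i.d. standard Gaussian entries. Let $a,\zeta$ range over compact sets, and let $u(a)$ and $\psi(a,\zeta)$ be continuous. Then (Gordon, 1985; Thrampoulidis, Oymak and Hassibi, 2015)

$$\mathbb P\big(\min_a\max_\zeta\,\langle\zeta,\Gamma u\rangle+\psi<r\big)\le2\,\mathbb P\big(\min_a\max_\zeta\,\|u\|\langle g,\zeta\rangle+\|\zeta\|\langle h,u\rangle+\psi\le r\big).$$

**(F5)** Let $G$ have $n=O(N)$ independent rows $g_i$. Suppose that the $\sqrt Ng_i$ are isotropic with uniformly sub-exponential marginals, and that $\max_i\|g_i\|=O(1)$ with probability at least $1-e^{-\sqrt N}$. Then $\|G\|_{\rm op}=O(1)$ with probability at least $1-2e^{-c\sqrt N}$ (Adamczak et al., 2011). This applies to our rank-one rows by the Hanson–Wright inequality. Together with $\|G\|_{\rm op}^2\le\sum_i\|g_i\|^2$, it bounds all moments of $\|G\|_{\rm op}$.

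**(F6)** Let $\mathcal V$ be smooth with $\mathcal V'(x)\sim x$ at infinity, and let $\rho$ be its equilibrium measure. Under the law proportional to $e^{-\frac d2\mathrm{Tr}\mathcal V(S)}$, the spectral measure $\mu_S$ satisfies $\mathbb P(W_1(\mu_S,\rho)\ge r)\le e^{-cd^2r^2}$ for $r\ge C\sqrt{\log d/d}$ (Maïda and Maurel-Segala, 2014).

**(F7)** Let $\vartheta$ be a finite, compactly supported measure. The map $\omega\mapsto\omega+\int\frac{\vartheta(da)}{\omega-a}$ sends $\{\mathrm{Im}\,\omega>0:\int\frac{\vartheta(da)}{|\omega-a|^2}<1\}$ conformally onto the upper half-plane, and extends to a homeomorphism of the closures. A free convolution with a semicircle of variance $\sigma$ has a continuous density $\rho$. On the real line, its Cauchy transform is bounded by $\sigma^{-1/2}$, and its derivative is bounded by $C_\sigma/\rho^2$ where $\rho>0$ (Biane, 1997).

**(F8)** Consider a rotationally invariant prior with bounded spectrum and limiting spectral law $\rho$. Let $\rho_\sigma$ be the free convolution of $\rho$ with a semicircle of variance $\sigma$. The mutual information of the denoising channel, divided by $N$, converges to $\frac12\int_0^q\mathrm{mmse}$, where

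$$\mathrm{mmse}(1/\sigma)=\sigma-\tfrac{4\pi^2}3\sigma^2\int\rho_\sigma^3$$

(Pourkamali, Barbier and Macris, 2024; Maillard et al., 2024, Theorem 4.3 and the remark after its proof). The limit is unchanged if the prior moves by $o(\sqrt N)$ in $W_2$ (Polyanskiy and Wu, 2016). By concavity and (F3), the MMSE converges too.

**Consequences of Assumption 1 --** By the chain rule for entropy and (F1), the transport inequality extends to the product of $P_0$ with a standard Gaussian measure. It therefore holds for $P_t$, which is a bijective Lipschitz image of such a product.

Let $\phi$ be 1-Lipschitz with median zero on such a product, and let $A=\{\phi>0\}$. Comparing the laws conditioned on $A$ and on $A^c$ gives $\mathbb E[\phi^2|A]\le C\log(2/\mathbb P(A))+o(N)$. The same holds for $-\phi$, so

$$\mathrm{Var}\,\phi=o(N). \tag{9}$$

Conditioning on an arbitrary event shows likewise that $\|\theta^\star\|^2/N$ is uniformly integrable.

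## Appendix B. Proof of Theorem 2

Enlarge $K$ so that $n\le KN$ and $\|G\|_{\rm op}\le K$ outside an event of exponentially small probability. Fix $t,s$, and write $y=y_t=t(G\theta^\star+z/\sqrt t)$ and $Y=Y_s$. Define

$$p_0=0,\qquad V_j=\mathrm{mmse}(s+p_j),\qquad p_{j+1}=\beta t/(1+tV_j).$$

The sequence $p_j$ increases to $p(t,s)$, which is continuous by uniqueness. By Dini's theorem, $V_j\to V(t,s):=\mathrm{mmse}(s+p(t,s))$ uniformly on $[0,T]\times[0,s_0]$.

AMP starts from $c_0=Y$ and $g_{-1}=0$, and iterates

$$M_j=f_{s+p_j}(c_j),\qquad g_j=\frac{y-tGM_j+tV_jg_{j-1}}{1+tV_j},\qquad c_{j+1}=Y+G^\top g_j+p_{j+1}M_j. \tag{10}$$

We write $\approx$ for equality in probability up to $o(\sqrt N)$ for vectors and $o(N)$ for scalars. For the last iterate $k$, it also allows normalized errors that vanish as $k\to\infty$ after $N\to\infty$.

### B.1 Conditioning

State evolution for (10) is known (Berthier, Montanari and Nguyen, 2020). We rederive it in a form that we need later.

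Suppose that $G$ is revealed through finitely many products $Gu_i$ and $G^\top v_i$, where $(u_i)$ and $(v_i)$ are adaptively chosen orthonormal families. Gaussian conditioning (Bolthausen, 2014; Lu, 2021) gives

$$G=A+B^\top+P_v^\perp\tilde GP_u^\perp+E,\qquad A=\sum_ia_iu_i^\top,\qquad B=\sum_ib_iv_i^\top. \tag{11}$$

Here $P_u^\perp,P_v^\perp$ project off the two families. The $a_i$, $b_i$ and $\tilde G$ have i.i.d. $\mathcal N(0,1/N)$ entries and are independent of $(\theta^\star,z,Y)$, and $\tilde G$ is independent of everything revealed. The term $E$ collects the projections of $a_i,b_i$ on earlier directions, so $\|E\|_{\rm op}=O_P(N^{-1/2})$.

Call a *Gaussian combination* any linear combination of $B'_s$ and the $\sqrt Nb_i$ with bounded coefficients. We compute variances and covariances of such vectors with the coefficients frozen. By (9) and a finite net, inner products of Lipschitz functions of $\theta^\star$ and of Gaussian combinations are within $o(N)$ of their frozen expectations. This holds *uniformly in the coefficients*, which may therefore be random.

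Write $e_j=\theta^\star-M_j$. Consider the iteration in which the last two updates of (10) are replaced by

$$g_j=\frac{p_{j+1}}\beta\Big(\frac z{\sqrt t}+Ae_j\Big),\qquad c_{j+1}=Y+p_{j+1}\theta^\star+Bg_j .$$

The $u_i$ orthonormalize $e_0,\dots,e_k$. The $v_i$ orthonormalize $g_0,\dots,g_k$, and then $a_0,\dots,a_k$. By induction, for $i\le j$,

$$\langle e_i,e_j\rangle\approx NV_j,\qquad\langle g_i,g_j\rangle\approx Np_{i+1}.$$

Indeed, the first relation gives the second because $A^\top A$ is asymptotically $\beta$ times the projection on the $u_i$. The second says that the $c_j$ are denoising channels of strength $s+p_j$, each a degraded version of the next. This gives the first relation at the next step.

For a channel $c=q\theta^\star+\xi$, the posterior error is orthogonal to $c$. Hence $\mathbb E\langle\xi,\theta^\star-\mathbb E[\theta^\star|c]\rangle=-qN(\mathrm{mmse}(q)+o(1))$. Regressing each $b_i$ on $\xi$ gives $B^\top e_j\approx-V_jg_{j-1}$. We also have $A^\top g_j\approx p_{j+1}e_j$.

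By (11), the modified iteration therefore satisfies (10) up to $\approx$. The two iterations agree up to $\approx$, and we identify them.

From now on, $c,M,e,p,V$ denote the values at step $k$. We put $q=s+p$, $\Phi=\Phi_q$ and $f=f_q$. Since $g_k\approx g_{k-1}$ and $c_{k+1}\approx c_k$,

$$c\approx Y+G^\top y+(p-tG^\top G)M,\qquad\|Ge\|^2\approx\Big\|\frac{g_k}t-\frac z{\sqrt t}\Big\|^2\approx\frac{N\beta V}{1+tV}. \tag{12}$$

### B.2 Optimality of AMP

Let $E_N(t,s)$ be the Bayes error per coordinate, and let $\mathcal I_N(s)$ be the mutual information between $\theta^\star$ and $y_t$ given $(Y_s,G)$, divided by $N$. AMP shows that $\limsup E_N\le V(t,s)$. Define

$$\Psi(t,s)=\min_{p>0}\Big\{\frac12\int_s^{s+p}\mathrm{mmse}+\frac\beta2\Big(\frac p{\beta t}-1-\log\frac p{\beta t}\Big)\Big\}.$$

The unique minimizer is $p(t,s)$. Hence

$$\partial_t\Psi=\frac{\beta V}{2(1+tV)},\qquad\partial_s\Psi=\frac{V-\mathrm{mmse}(s)}2,\qquad0\le\Psi\le\frac{\beta t}2\mathrm{mmse}(s).$$

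Using (F3) in $t$, together with (12), gives $\mathcal I_N(s)\le\Psi(t,s)+o(1)$. Using (F3) in $s$, and $\mathcal I_N\ge0$, then gives for $s_1>s$

$$\tfrac12\int_s^{s_1}(V-E_N)\le\Psi(t,s_1)+o(1).$$

The negative part of the integrand vanishes as $N\to\infty$, and $\Psi(t,s_1)\to0$ as $s_1\to\infty$. Since $E_N$ is monotone in $s$ and $V$ is continuous, $E_N\to V(t,s)$ for every $s\ge0$. Consequently $M\approx\mathbb E[\theta^\star|G,y,Y]$.

By (F3), $\int_s^{s+a}\mathbb E\,\mathrm{Tr}\,\mathrm{Cov}^2\le KN$. The law of total covariance then gives, at level $s$,

$$\mathbb E\|\mathrm{Cov}\|_{\rm op}\le\sqrt{KN/a}+N\big(E_N(t,s)-E_N(t,s+a)\big).$$

As $a$ is arbitrary, we conclude that

$$\big\|\mathbb E[ee^\top|G,y,Y]\big\|_{\rm op}\approx0. \tag{13}$$

### B.3 Quadratic growth

Let $D(c',c)=\Phi(c)-\Phi(c')-\langle c-c',f(c')\rangle$. Convexity and smoothness give $D(c',c)\ge\|f(c')-f(c)\|^2/(2L_0)$.

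**Lemma 7.** *There are $\lambda_0,\chi_0>0$, independent of $t\le T$ and $s\le s_0$, with the following property. For all $\varepsilon,R>0$ there is $\varepsilon'>0$ such that, for $k$ large and with probability tending to one,*

$$\frac t2\|Gu\|^2-\frac p2\|u\|^2+D(c',c)\ge\lambda_0\|u\|^2-\varepsilon N,\qquad u:=f(c')-M, \tag{14}$$

*for every $c'$ with $\|c'\|\le R\sqrt N$, $\|u\|^2\le\chi_0N$ and $|\langle u,e\rangle|\le\varepsilon'N$.*

*Proof.* We omit additive errors that are negligible as $N\to\infty$, $k\to\infty$ and $\varepsilon'\to0$. Put $\chi=\|u\|^2/N$ and $u_\perp=P_u^\perp u$. The span of the $v_i$ contains the range of $A$, so (11) gives

$$\|Gu\|^2\approx\|Au+B^\top u\|^2+\|P_v^\perp\tilde Gu_\perp\|^2 .$$

Write $\frac t2\|x\|^2=\max_\zeta\{\langle\zeta,x\rangle-\|\zeta\|^2/(2t)\}$ in both terms, and apply (F4) to $\tilde G$. It suffices to prove (14) with $\frac t2\|Gu\|^2$ replaced by

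$$\langle\zeta,Au+B^\top u\rangle+r\big(\sqrt\beta\|u_\perp\|+\langle b_*,u\rangle\big)-\frac{\|\zeta\|^2+r^2}{2t}.$$

Here $b_*$ is a new independent copy of the $b_i$, and we may choose $\zeta$ and $r\ge0$. Take $\zeta=pAu/\beta$ and $r=p\|u_\perp\|/\sqrt\beta$. The expression becomes

$$p\|u\|^2-\langle w,u\rangle-\frac{Nv}{2t},\qquad w:=-B\zeta-rb_*,\qquad v:=\frac{p^2\chi}\beta. \tag{15}$$

The vector $w$ is a Gaussian combination of variance $v$ per coordinate. Its covariance with $\xi=c-q\theta^\star$ is $-\langle\zeta,g_{k-1}\rangle/N$, and $\langle\zeta,g_{k-1}\rangle\approx p^2\langle u,e\rangle/\beta$ is negligible. After a negligible change of coefficients, this covariance is zero.

Define $\phi\in[0,\pi/2)$ by $\sin^2\phi=v/q\le T\chi$, and put

$$c_w=q\theta^\star+\xi\cos\phi+w .$$

With frozen coefficients, $c_w$ has the same law as $c$. So $\Phi(c_w)\approx\Phi(c)$, by (9) applied on a large ball. Moreover $\langle w,M\rangle\approx0$ and $\langle\xi,M\rangle\approx qVN$. It follows that

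$$D(c',c)\approx D(c',c_w)+\langle c_w-c,M+u\rangle\approx D(c',c_w)+\langle w,u\rangle-(1-\cos\phi)\big(qVN+\langle\xi,u\rangle\big).$$

The last product equals $NvV/2+O(N\chi^{3/2})$, uniformly in $t$ and $s$, because $p\le\min(q,\beta T)$.

Add this to (15) and subtract $\frac p2\|u\|^2$. The terms $\langle w,u\rangle$ cancel. Since $p(1/t+V)=\beta$ in the limit, the explicit quadratic terms cancel too. What remains is $D(c',c_w)-O(N\chi^{3/2})$.

Observing both $c$ and $c_w$ is a denoising channel of strength

$$q'=\frac{2q}{1+\cos\phi}=q+\frac v{(1+\cos\phi)^2}.$$

Each of $f(c)$ and $f(c_w)$ is at mean squared distance $N(\mathrm{mmse}(q)-\mathrm{mmse}(q'))$ from the posterior mean of that channel. The triangle inequality and Assumption 3(c) give

$$\|f(c_w)-M\|^2\le\frac{4\varrho\beta vN}{p^2(1+\cos\phi)^2}=(\varrho+O(\chi))\|u\|^2 .$$

Therefore $D(c',c_w)\ge(1-\sqrt\varrho-O(\chi))^2\|u\|^2/(2L_0)$. Taking $\chi_0$ small proves (14). ∎

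### B.4 The Lipschitz estimator

Choose $k_1$ with $V_{k_1}-V(t,s)<\chi_0/32$ for all $t\le T$ and $s\le s_0$. By (10), the map $(y,Y)\mapsto M_{k_1}$ is $L_1$-Lipschitz, uniformly in $t$ and $s$.

Given $G$, let $\mathcal T$ be the set of data $(y,Y)$ such that:

1. $M$ is within $\varepsilon\sqrt N$ of the posterior mean, and within $\sqrt{\chi_0N}/4$ of $M_{k_1}$;
2. the first relation in (12) holds up to $\varepsilon\sqrt N$, and $\|c\|,\|M\|\le R\sqrt N$;
3. the norm in (13) is at most $\varepsilon'^2N/(4\chi_0)$;
4. the event of Lemma 7 has conditional probability at least $1/2$.

For $R,k,N$ large, the data lie in $\mathcal T$ with probability at least $1-\varepsilon$.

Take two points of $\mathcal T$ at distance $a$, with iterates $(c,M)$ and $(c',M')$. Let $u=M'-M$. By condition 1, $\|u\|\le L_1a+\sqrt{\chi_0N}/2$. So if $\|u\|^2>\chi_0N$, then $\|u\|\le2L_1a$.

Otherwise, keep $u$ fixed and draw $\theta^\star$ from the posterior at the first point. By Chebyshev's inequality and conditions 3 and 4, with positive probability $|\langle u,e\rangle|\le\varepsilon'N$ and the event of Lemma 7 both hold. Inequality (14) does not involve $\theta^\star$, so it is true.

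The same applies with the two points exchanged. Adding the two inequalities and using (12),

$$2\lambda_0\|u\|^2-2\varepsilon N\le t\|Gu\|^2-p\|u\|^2+\langle c'-c,u\rangle\le\big((1+K)a+2\varepsilon\sqrt N\big)\|u\| .$$

In both cases $\|M'-M\|\le L_2(a+\sqrt{\varepsilon N})$, where $L_2$ does not depend on $\varepsilon,k,t,s$.

On a maximal $\sqrt{\varepsilon N}$-separated subset of $\mathcal T$, the map $M$ is thus $2L_2$-Lipschitz. Extend it by Kirszbraun's theorem, and project onto the ball of radius $R\sqrt N$. On $\mathcal T$, the result is within $O(\sqrt{\varepsilon N})$ of the posterior mean.

Letting $\varepsilon\to0$ slowly with $N$, and using uniform integrability, we obtain the maps $\hat m_{t,s}$ with $L=2L_2$. The proof of Theorem 1 uses only finitely many pairs $(t,s)$. It therefore applies conditionally on $G$, outside an event of vanishing probability whose contribution is negligible. ∎

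## Appendix C. Proof of Proposition 5

Constants here may depend on $\kappa$ and $\eta$.

**The spectrum --** Let $\rho_\sigma$ be the limiting spectral density of $S^\star+S_{\rm aux}+\sqrt\sigma\,\Xi'$, for $\sigma\ge0$ and an independent GOE matrix $\Xi'$. Let $h_\sigma$ be its Hilbert transform. Its $R$-transform is

$$g\mapsto(\eta+\sigma)g+\int\frac{a\,\lambda(da)}{1-ag},\qquad\lambda=\kappa\delta_{1/\kappa}+\eta\,\mathrm{Unif}[0,1/\kappa].$$

The reciprocal $\omega$ of its Cauchy transform at $x$ therefore satisfies

$$x=\mathrm{const}+\omega+\int\frac{\vartheta(da)}{\omega-a},\qquad\vartheta=\sigma\delta_0+\vartheta_0,\qquad\vartheta_0=\eta\delta_0+a^2\lambda(da).$$

Write $\omega=u+iv$, $r=|\omega|^2$ and $D_a=|\omega-a|^2=r-2ua+a^2$. By (F7), the support corresponds to the curve $\int\vartheta/D_a=1$. On it, $\rho_\sigma=v/(\pi r)$ and $h_\sigma=u/r$.

The integral $\int\vartheta_0(da)/(u-a)^2$ is infinite for every $u\in[0,1/\kappa]$, and monotone on each side of this segment. The curve is therefore a single arc, whose distance to the segment is bounded below uniformly in $\sigma$. It follows that $D_a\asymp1+\sigma$ for all $a\in[0,1/\kappa]$.

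Parametrize the closed arc by $u$. By the implicit function theorem $r$ is analytic, with $r'=2\bar a$, where $\bar a$ is the mean of $a$ under the weight $\vartheta/D_a^2$. Taking real parts gives $x=\mathrm{const}+2u-\int a\,\vartheta/D_a$. Hence

$$\frac{dx}{du}=2-2\int\frac{(a-\bar a)^2}{D_a^2}\vartheta=2D_{\bar a}\int\frac\vartheta{D_a^2}\asymp1,$$

where the second equality uses $\int\vartheta/D_a=1$.

At the two ends of the arc, $(v^2)'=2(\bar a-u)\ne0$. So $\rho_\sigma$ is supported on one interval $[x_-,x_+]$. There it equals $\sqrt{(x_+-x)(x-x_-)}$ times a positive analytic function.

**The denoiser --** The shrinkage function of Bun et al. (2016) is $\psi_\sigma(x)=x-2\sigma h_\sigma(x)$. The formulas above give

$$\frac{d\psi_\sigma}{du}=2D_{\bar a}\int\frac{\vartheta_0}{D_a^2}+\frac{2\sigma\bar a^2}{r^2},\qquad\text{so}\qquad0<\psi_\sigma'(x)\le\frac C{1+\sigma}. \tag{16}$$

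Extend $\psi_\sigma$ by constants outside the support. Set $f_q(c)=\psi_{1/q}(c/q)$, applied to the eigenvalues of $c$, and let $f_0$ be the prior mean. Each $f_q$ is the gradient of a convex function, and is $C$-Lipschitz uniformly in $q$.

Consider a rotationally invariant prior whose spectrum converges to $\rho_0$ in mean square. By Stein's formula, the risk of $f_q$ converges to $\sigma-4\sigma^2\int h_\sigma^2\rho_\sigma$, with $\sigma=1/q$. Since $\int h_\sigma^2\rho_\sigma=\frac{\pi^2}3\int\rho_\sigma^3$, this equals the value in (F8). Continuity of $\mathrm{mmse}$ at $q=0$ follows from the uniform Lipschitz bound. This proves Assumptions 3(a) and 3(b).

**Uniqueness and stability --** The Burgers equation $\partial_\sigma\rho_\sigma+\partial_x(h_\sigma\rho_\sigma)=0$ gives

$$\frac d{d\sigma}\Big(\sigma\int\rho_\sigma^3\Big)=\int\rho_\sigma^3\,(1-2\sigma h_\sigma')=\int\rho_\sigma^3\,\psi_\sigma'>0. \tag{17}$$

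The derivative bound in (F7) justifies the differentiation and the integration by parts. By (17), the function $q\mapsto q\,\mathrm{mmse}(q)$ is strictly increasing. So is $p\mapsto p(1/t+\mathrm{mmse}(s+p))$, which gives uniqueness.

At the fixed point, let $V=\mathrm{mmse}(q)$. For $q'\ge q$, the same monotonicity gives

$$p^2\big(V-\mathrm{mmse}(q')\big)\le p^2V\,\frac{q'-q}{q'}\le\beta\,\frac{tV}{1+tV}\,(q'-q).$$

Since $tV\le TK$, Assumption 3(c) holds.

**The potential --** We use the change of variables of Shcherbina (2014) and of Bekerman, Figalli and Guionnet (2015). Let $\varphi$ be the increasing map that pushes $\rho_0$ onto the semicircle law. At each edge, both distribution functions are the $3/2$ power of the distance times a nonvanishing analytic function. So $\varphi$ is analytic near the support, with $\varphi'>0$.

Extend $\varphi$ to a smooth diffeomorphism of $\mathbb R$ that is the identity outside a compact set. Define

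$$k(x,x')=\log\frac{\varphi(x)-\varphi(x')}{x-x'},\qquad\mathcal V(x)=\frac{\varphi(x)^2}2-2\int k(x,x')\rho_0(x')\,dx'.$$

The function $\mathcal V'(x)-x$ is smooth, and it is integrable together with all its derivatives. In particular $S\mapsto\mathcal V'(S)$ is Lipschitz. The function $\mathcal V(x)-2\int\log|x-x'|\rho_0(x')dx'$ is the effective potential of the GOE evaluated at $\varphi(x)$. Hence $\rho_0$ is the equilibrium measure of $\mathcal V$, and $\mathcal V'=2h_0$ on its support.

The algorithm is initialized at $\varphi^{-1}(\Xi)$, for a fresh GOE matrix $\Xi$. Call this law $P^\circ$. The Jacobian of $S\mapsto\varphi(S)$ is $\exp\sum_{i\le j}k(\lambda_i,\lambda_j)$, where the $\lambda_i$ are the eigenvalues of $S$. So, for a constant $c_d$,

$$\log\frac{dP^\circ}{dP_0}=\frac{d^2}2\mathcal Q-c_d+O(d),\qquad\mathcal Q=\iint k\,d(\mu_S-\rho_0)^{\otimes2},\qquad|\mathcal Q|\le CW_1^2(\mu_S,\rho_0).$$

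Since $H(P^\circ|P_0)\ge0$ and $\mathbb E_{P^\circ}\mathcal Q\to0$, we have $c_d\le o(N)$. By (F6) and the entropy inequality, $d^2\,\mathbb E_\nu|\mathcal Q|\le CH(\nu|P_0)+o(N)$. Therefore, for every $\nu$,

$$H(\nu|P^\circ)\le CH(\nu|P_0)+o(N).$$

The law $P^\circ$ is a Lipschitz image of a Gaussian, so (F1) applies to it. Taking $\nu=P_0$ gives $W_2^2(P_0,P^\circ)=o(N)$, and taking a general $\nu$ then gives Assumption 1.

The matrix $S^\star+S_{\rm aux}$ is rotationally invariant with the same limiting spectrum as $P^\circ$. Coupling the two through common eigenvectors shows that its law is also within $o(\sqrt N)$ of $P_0$.

**The limit $\eta\to0$ --** By (F7), the functions $\rho_\sigma^3$ are equicontinuous for fixed $\sigma>0$. Hence $\mathrm{mmse}\to\mathrm{mmse}_0$ pointwise. For $\eta=0$, the identity in (16) still holds wherever the density is positive, and so does (17). Thus $q(\tilde\Delta/2+\mathrm{mmse}_0(q))$ is strictly increasing.

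It follows that $p(T,0)\to\hat q$ if (1) has a solution, and $p(T,0)\to\infty$ otherwise. Using $\mathrm{mmse}(q)\le1/q$ in the second case, we obtain $\kappa\,\mathrm{mmse}(p(T,0))\to\mathrm{MMSE}$ in both. ∎

## Appendix D. Proof of Proposition 6

We use a Lindeberg argument with a fourth-order expansion, as Nguyen, Lu and Sen (2026) do for AMP. Their theorem is not stated for our recursion, so we give the proof.

The rows of $G$ are $g_i=\sqrt2Z_i/d$. In both ensembles they are centered, with covariance $2/d^2$ times the identity. Each run has the form

$$S_{l+1}=\mathcal S(S_l)+\sqrt{2\gamma}\,\Xi_l-\sum_ir_{il}g_i,\qquad r_{il}=\gamma t_l\langle g_i,S_l-\theta^\star\rangle-\zeta_{il}.$$

Here $\mathcal S(S)=S-\gamma\mathcal V'(S)$, and the Gaussian variables $\zeta_{il}$ are independent of the design. Below, $l$ indexes the steps of both runs.

We replace the rows one at a time. All $O(\cdot)$ bounds hold in every $L^p$, by (F5) and hypercontractivity of Gaussian polynomials.

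Fix a row $g=g_i$ and condition on everything else. Delete its term from the recursion, and add an arbitrary input $u_l$ at step $l$. This defines functions $S_l(u)$ and $\Psi(u)=\langle\hat\theta^a-\theta^\star,\hat\theta^b-\theta^\star\rangle$ that do not depend on $g$. The true trajectory has $u_l=-r_lg$.

**Derivative bounds --** Write $\mathcal V'(x)-x$ as a Fourier integral and apply Duhamel's formula. For $j\ge2$, the derivative $D^j\mathcal S(S)[u_1,\dots,u_j]$ is then a mixture, of bounded total mass, of products $e_0u_1e_1\cdots u_je_j$ and their permutations in the $u$'s. The $e$'s are unitary matrices that depend only on $S$.

Our norm satisfies $\|uu'\|\le\sqrt{2/d}\,\|u\|\|u'\|$, and the iterates have norm $O(d)$. The chain rule gives, for $\|u\|=O(1)$,

$$\|D^jS_l\|=O(d^{(1-j)/2}),\qquad\|D^j\Psi\|=O(d^{(3-j)/2}).$$

At $u=0$ and in the direction $g$, two of these bounds improve. Let $P$ be a matrix with $\|P\|=O(d)$, let $e$ be unitary, and let $\mathcal J$ be a bounded linear operator, all independent of $g$. Multiplication by $Pe$ has squared Hilbert–Schmidt norm at most $d\,\mathrm{Tr}P^2=2\|P\|^2$. Hence

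$$\mathbb E_g\|Pe\,\mathcal Jg\|^2\le C\|P\|^2/d^2=O(1),$$

and the same holds for multiplication on the right.

In $D^2\Psi(0)$ and $D^3\Psi(0)$, the terms in which both factors of $\Psi$ are differentiated are $O(1)$ and $O(d^{-1/2})$ respectively. Every other term has the form $\langle P,D^j\mathcal S[\cdots]\rangle$ with $j\ge2$. In each such trace, a first-order variation $\mathcal Jg$ is adjacent to $P$, up to a unitary. Therefore, for all choices of steps,

$$\|D^2\Psi(0)[g,\cdot\,]\|=O(1),\qquad D^3\Psi(0)[g,g,g]=O(d^{-1/2}).$$

**Concentration --** Let $\mathcal B$ be an operator independent of $g$, with $\|\mathcal Bg\|$ and $\|\mathcal B^\top g\|$ both $O(1)$. For a rank-one row, the differential of $x\mapsto g$ has norm at most $2\|x\|/d$. The Gaussian Poincaré inequality gives

$$\langle g,\mathcal Bg\rangle=\frac2{d^2}\mathrm{Tr}\,\mathcal B+O(d^{-1/2}).$$

The same holds for a GOE row. We apply this to the blocks of $DS_l(0)$ and $D^2\Psi(0)$.

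**Comparison --** Expanding $S_l(u)$ to first order gives

$$r_l=\gamma t_l\Big(\langle g,S_l(0)-\theta^\star\rangle-\frac2{d^2}\sum_{l'<l}r_{l'}\,\mathrm{Tr}\,D_{l'}S_l(0)\Big)-\zeta_l+O(d^{-1/2}).$$

So $r_l=\bar r_l+O(d^{-1/2})$, where $\bar r_l=O(1)$ is an affine function of $g$ with the same coefficients in both ensembles. Taylor's formula with a fourth-order remainder now gives

$$\Psi=\Psi(0)-\sum_l\bar r_l\,D_l\Psi(0)[g]+\frac1{d^2}\sum_{l,l'}\bar r_l\bar r_{l'}\,\mathrm{Tr}\,D^2_{ll'}\Psi(0)+O(d^{-1/2}).$$

The main term is a polynomial of degree two in $g$, so its expectation is the same in both ensembles. Summing over the $n$ rows, the total change is $O(nd^{-1/2})=o(N)$. ∎
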